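\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{How Much of Cluster Equality of Opportunity Can Be Attained?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimum representation fairness, introduced by Lawless and G\"unl\"uk, asks that each demographic group make up at least a fraction $\alpha$ of a prescribed number of the $K$ clusters. Their proportional choice of these numbers, cluster equality of opportunity, is computed for each group separately. This paper asks how much of it can be delivered to all groups at once when the groups overlap. We show that the targets can always be met up to $o(K)$ clusters if and only if $\alpha>1/2$ or there are at most two sensitive features. In general, a polynomial time algorithm gives every group a fraction $1-(1-1/r)^r$ of its target, up to a lower order term, where $r=\lfloor 1/\alpha\rfloor$. This fraction is $3/4$ at $\alpha=1/2$ and decreases to $1-1/e$. For every fixed $\alpha=1/r\le 1/2$ we prove that it is optimal in two senses. On some datasets no clustering does better, and doing better is NP-hard even on datasets where all targets can be met exactly.
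\end{abstract}

\section{Introduction}

When clusters serve as electoral districts or television channels, a group may benefit from a cluster only if it makes up a large enough part of it. Lawless and G\"unl\"uk \cite{LG23} model this by a threshold $\alpha$ and, for each group, a target number of clusters in which the group must reach the threshold. We call each such cluster a \emph{seat} of the group. Up to $\lfloor 1/\alpha\rfloor$ disjoint groups can hold a seat in the same cluster, and their criterion of \emph{cluster equality of opportunity} divides these seats in proportion to group size. Their MiniReL algorithm then searches for a good $k$-means clustering among those that meet the targets.

The model allows groups to overlap, as groups defined by race, gender and age do. However, the target of a group depends only on its size, and a point placed in a cluster for one of its groups brings its other memberships along. It is therefore not clear that the targets are compatible.

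A small example shows that they need not be. Take $\alpha=1/2$, an even number $K$ of clusters, and four equally common types of people $x,u_1,u_2,u_3$. Each of the three groups $\{x,u_i\}$ is half of the population and is promised $K$ seats. Each of the three groups $\{u_i\}$ is promised $K/2$ seats. Any five of these six groups include three disjoint ones, so a cluster can seat at most four of them. Thus $4.5K$ seats are promised and at most $4K$ can be delivered.

In this paper we determine when such a shortfall can occur. When $1/\alpha$ is an integer, we also determine how large it can be and how much of it an efficient algorithm can avoid.

\subsection{The Attainability Problem}

An instance consists of a set $\mathcal X$ of $n$ points, a number of clusters $K$, a threshold $\alpha\in(0,1]$, and $d$ \emph{sensitive features}. Each feature partitions $\mathcal X$ into groups, and $\mathcal G$ lists the groups of all features. Group $g$ has point set $X_g$ and share $p_g=|X_g|/n$, so that $\sum_g p_g=d$. Two points have the same \emph{type} if they lie in the same groups. Throughout,
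\[
r=\lfloor 1/\alpha\rfloor,\qquad \kappa_r=1-(1-1/r)^r,
\]
and we assume $n\ge rK$. A clustering is a partition of $\mathcal X$ into $K$ nonempty sets, as in the experiments of \cite{LG23}.

\begin{definition}[Seats \cite{LG23}]
Group $g$ is $\alpha$-represented in a cluster $C$ if $|C\cap X_g|\ge\alpha|C|$. The number of such clusters is its number of seats, denoted $\Lambda_g$.
\end{definition}

\begin{definition}[Cluster equality of opportunity \cite{LG23,LG24}]
The target of group $g$ is
\[
\beta_g=\min\{K,\lfloor r\,p_gK\rfloor\}.
\]
A clustering meets cluster equality of opportunity if $\Lambda_g\ge\beta_g$ for all $g\in\mathcal G$.
\end{definition}

The cap at $K$ and the arrangement of groups into features follow \cite{LG24}. We measure attainability as follows.

\begin{definition}[Guaranteed fraction]
Let $c(\alpha,d)$ be the supremum of all $c\in[0,1]$ for which there is a function $f(K)=o(K)$ such that every instance with threshold $\alpha$ and $d$ features has a clustering with
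\[
\Lambda_g\ge c\,\beta_g-f(K)\qquad\forall g\in\mathcal G.
\]
\end{definition}

Since a feature can be repeated, $c(\alpha,d)$ is nonincreasing in $d$. The positions of the points play no role, so our negative results apply to every clustering objective.

\subsection{Related Work}

Most work on fair clustering bounds the proportion of each group in every cluster \cite{CKLV,BCFN}. Minimum representation fairness instead counts the clusters in which a bound holds. Lawless and G\"unl\"uk \cite{LG23} prove that meeting general targets is NP-complete, using a threshold that shrinks with the instance and targets chosen by the reduction. In \cite{LG24} they add further NP-hardness results, and they show how to round a feasible fractional assignment with a small violation. These results do not say what fraction of the targets can be reached, and to our knowledge that question has not been studied.

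A second line of work selects committees that are proportional in several attributes at once \cite{LS}. Two attributes can be rounded exactly \cite{CE}, and more attributes can be rounded with a bounded additive error \cite{CCV,FGGP}, following Beck and Fiala \cite{BF}. Theorem \ref{thm:easy} applies these classical tools. The multiplicative loss studied here does not arise for committees, whose counts are linear in the members.

The constant $\kappa_r$ is familiar from maximum coverage \cite{NWF}, where beating $1-1/e$ is NP-hard \cite{Feige}. That hardness does not carry over. For fixed $r$ all clusters of $r$ points can be enumerated, while larger clusters act as fractional solutions. Choosing one cluster is closer to mixture selection \cite{CCD} and to learning a halfspace with noise. Our reduction starts from exact cover, as in \cite{ABSS}, and borrows from Guruswami and Raghavendra \cite{GR} the idea of testing many linear equations with one pseudorandom combination.

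Finally, our negative results need a tail bound for sums of independent variables. For weighted Bernoulli sums this is an extremal problem of Cs\'oka, see \cite{FMP}. We obtain the bound by adapting Ling's proof of Samuels' conjecture \cite{Ling}, with cap moves in place of deletions, an idea of Han and Nie \cite{HN}. The method is theirs, and we claim no priority for the Bernoulli case.

\subsection{Main Contributions}
\begin{itemize}
\item We show that $c(\alpha,d)=1$ if and only if $d\le2$ or $\alpha>1/2$. With two features no group needs to lose more than one seat.
\item We give a deterministic polynomial time algorithm showing that $c(\alpha,d)\ge\kappa_r$, and we prove that
\[
\lim_{d\to\infty}c(1/r,d)=\kappa_r .
\]
\item Our main result is that, for every fixed $\alpha=1/r\le1/2$, exceeding the fraction $\kappa_r$ is NP-hard even when cluster equality of opportunity can be met exactly.
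\end{itemize}

Section \ref{sec:when} identifies the cases in which the targets can be met. Section \ref{sec:best} presents the algorithm and the matching instances, and Section \ref{sec:hard} gives the hardness result. Proofs of the theorems are in the appendices.

\section{When the Targets Can Be Met}\label{sec:when}

Call a cluster of exactly $r$ points a \emph{panel}. As $1/r\ge\alpha$, a panel gives a seat to every group that has a member in it. With two features, the points are the edges of a bipartite graph on the groups, and good panels come from an edge coloring. With $\alpha>1/2$, a panel is a single point and the task is one of rounding. This gives the following result (see Appendix \ref{app:easy}).

\begin{theorem}\label{thm:easy}
One can find in polynomial time a clustering in which every group has
\begin{enumerate}
\item[(a)] $\Lambda_g\ge\beta_g-1$, if $d\le2$;
\item[(b)] $\Lambda_g\ge\beta_g-2d-1$, if $\alpha>1/2$.
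\end{enumerate}
\end{theorem}

The loss of one seat in (a) cannot always be avoided. With $\alpha=1/2$, $K=3$ and three disjoint groups of three points, the targets force a tie between two groups in every cluster, but $n=9$ is odd.

In all remaining cases the example from the introduction extends to give a loss that is linear in $K$ (see Appendix \ref{app:three}).

\begin{theorem}\label{thm:three}
If $\alpha\le1/2$ and $d\ge3$, then $c(\alpha,d)\le 4r/(4r+1)$.
\end{theorem}

\section{The Best Guarantee for Many Features}\label{sec:best}

\subsection{Panel Algorithm}

A uniformly random panel contains a member of group $g$ with probability at least $1-(1-p_g)^r$. Algorithm \ref{alg:panel} derandomizes a random choice of $K$ disjoint panels. Its guarantee is proved in Appendix \ref{app:panel}.

\begin{algorithm}[ht]
\caption{Panel Algorithm}\label{alg:panel}
\textbf{Input}: Points $\mathcal X$, groups $\mathcal G$, number of clusters $K$, threshold $\alpha$\\
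\textbf{Output}: A clustering
\begin{algorithmic}[1]
\STATE Consider a uniformly random sequence of $rK$ distinct points, cut into $K$ panels. Let $N_g$ be the number of panels meeting $X_g$, and let $\Phi=\sum_g(N_g-\E N_g)^2$.
\FOR{$i=1,\dots,rK$}
\STATE Fix the $i$th point of the sequence so as to minimize the conditional expectation of $\Phi$.
\ENDFOR
\STATE Add all unused points to the last panel and \textbf{return} the $K$ clusters.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:panel}
Algorithm \ref{alg:panel} runs in polynomial time and gives every group
\[
\Lambda_g\ \ge\ \bigl(1-(1-p_g)^r\bigr)K-\sqrt{rdK}-1\ \ge\ \kappa_r\beta_g-\sqrt{rdK}-1 .
\]
\end{theorem}

The small clusters in Theorems \ref{thm:easy} and \ref{thm:panel} can be avoided when there are few types. Suppose that there are $\tau$ types and that $rK$ divides $n$. Sort the points by type, cut them into $rK$ equal chunks, and run the algorithm with each chunk treated as one point having the type of its first member. Every cluster then has exactly $n/K$ points. Fewer than $\tau$ chunks mix types, so each share changes by less than $\tau/(rK)$ and fewer than $\tau$ clusters contain a mixed chunk. Each guarantee thus weakens by at most $2\tau$ seats.

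\subsection{Optimality of Panels}

A general cluster can mix many types in carefully chosen proportions, which might be expected to beat a random panel. The following tail bound limits what such mixtures can do (see Appendix \ref{app:tail}). The case $\gamma>0$ will be needed in Section \ref{sec:hard}.

\begin{lemma}\label{lem:tail}
Let $T=\sum_iY_i$ be a finite sum of independent nonnegative random variables, each with finitely many values. Let $t$ satisfy $\Pr[T<t]>0$, and put
\[
R=\E[\,t-T\mid T<t\,],\qquad \theta=1+\frac{\E T-t}{R}.
\]
Suppose that $\Pr[Y_i>\gamma R]\le p$ for all $i$, where $p>0$, $\gamma\ge0$ and $\bar p:=p+\gamma<1$. Then
\[
\Pr[T<t]\ge(1-\bar p)^{\theta/\bar p}.
\]
\end{lemma}

We apply it to a population in which every nonempty proper set of types is a group (see Appendix \ref{app:opt}).

\begin{theorem}\label{thm:opt}
Let $0<p\le\alpha<1$ and $\eps>0$. There is a number $d$ such that, for every $K$, some instance with $d$ binary features has the following property. Every clustering leaves a group $g$ with
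\[
|p_g-p|\le\eps\qquad\text{and}\qquad\Lambda_g\le\bigl(1-(1-p)^{1/\alpha}+\eps\bigr)K .
\]
\end{theorem}

For $\alpha=1/r\le 1/2$, the curve $1-(1-p)^r$ of Theorem \ref{thm:panel} is therefore optimal at every share $p\le1/r$. Taking $p=1/r$ gives $\lim_{d\to\infty}c(1/r,d)=\kappa_r$. It follows that $1-1/e$ is the largest fraction that can be guaranteed for all $\alpha$ and $d$.

\section{Hardness on Attainable Instances}\label{sec:hard}

Theorem \ref{thm:opt} leaves open the possibility of an efficient algorithm that does better whenever the data allow it. Our main result rules this out (see Appendix \ref{app:hard}).

\begin{theorem}\label{thm:hard}
Fix an integer $r\ge2$ and $\eps>0$, and let $\alpha=1/r$. Given an instance with $d$ binary features and $K\ge d^2$, it is NP-hard to distinguish between the following cases.
\begin{itemize}
\item \textbf{Yes:} Some clustering meets cluster equality of opportunity.
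\item \textbf{No:} Every clustering leaves a group with $\beta_g\ge K/2$ and $\Lambda_g\le(\kappa_r+\eps)\beta_g$.
\end{itemize}
\end{theorem}

When $K\ge d^2$, the additive term in Theorem \ref{thm:panel} is $O(K^{3/4})$. Hence, unless $\mathrm P=\mathrm{NP}$, the fraction achieved by Algorithm \ref{alg:panel} is the best possible in polynomial time, even under the promise that the targets are attainable.

In the reduction, the points are copies of the sets of an exact cover instance. A random group is formed by splitting the points into bundles, coloring each bundle with $r$ colors, and keeping one color per bundle. The colorings divide the copies of any exact cover evenly, so a cluster of such copies sits exactly at the threshold. A few sets are then deleted from the group. If there is no small cover, every cluster has one of two defects. Either it uses many sets and probably suffers a deletion, or it nearly misses an element and is divided unevenly. In both cases Lemma \ref{lem:tail} shows that it does essentially no better than a random panel.

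\section{Conclusion}

Cluster equality of opportunity can be met up to a bounded number of seats for a strict majority threshold or for two features. In every other case it can promise a constant factor more than any clustering delivers. At $\alpha=1/r$, a group of share $p\le1/r$ can be promised asymptotically $(1-(1-p)^r)K$ seats, and in general no more. The resulting fraction $\kappa_r$ is also the limit of efficient algorithms on attainable instances. We have not determined $c(\alpha,d)$ for fixed $d\ge3$ and $\alpha\le1/2$, nor its limit when $1/\alpha>2$ is not an integer. Our algorithms also make no claim about clustering cost, although the seat counts they return are feasible targets that can be passed to MiniReL.

\begin{thebibliography}{99}\small
\bibitem{ABSS} S. Arora, L. Babai, J. Stern and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. \emph{J. Comput. Syst. Sci.} 54, 1997.
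\bibitem{BF} J. Beck and T. Fiala. ``Integer-making'' theorems. \emph{Discrete Appl. Math.} 3, 1981.
\bibitem{BGLR} M. Bellare, S. Goldwasser, C. Lund and A. Russell. Efficient probabilistically checkable proofs and applications to approximation. \emph{STOC}, 1993.
\bibitem{BCFN} S. Bera, D. Chakrabarty, N. Flores and M. Negahbani. Fair algorithms for clustering. \emph{NeurIPS}, 2019.
\bibitem{CCV} J. Cembrano, J. Correa and V. Verdugo. Multidimensional political apportionment. \emph{PNAS} 119, 2022.
\bibitem{CCD} Y. Cheng, H. Y. Cheung, S. Dughmi, E. Emamjomeh-Zadeh, L. Han and S.-H. Teng. Mixture selection, mechanism design, and signaling. \emph{FOCS}, 2015.
\bibitem{CKLV} F. Chierichetti, R. Kumar, S. Lattanzi and S. Vassilvitskii. Fair clustering through fairlets. \emph{NeurIPS}, 2017.
\bibitem{CE} L. Cox and L. Ernst. Controlled rounding. \emph{INFOR} 20, 1982.
\bibitem{dW} D. de Werra. Balanced schedules. \emph{INFOR} 9, 1971.
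\bibitem{Feige} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM} 45, 1998.
\bibitem{FGGP} B. Flanigan, P. G\"olz, A. Gupta and A. Procaccia. Neutralizing self-selection bias in sampling for sortition. \emph{NeurIPS}, 2020.
\bibitem{FMP} R. Fokkink, L. Meester and C. Pelekis. Optimizing stakes in simultaneous bets. \emph{ALEA} 20, 2023.
\bibitem{GR} V. Guruswami and P. Raghavendra. Hardness of learning halfspaces with noise. \emph{SIAM J. Comput.} 39, 2009.
\bibitem{HN} Y. Han and Z. Nie. A sharp refinement of Samuels' inequality via cap moves. arXiv:2608.22816, 2026.
\bibitem{LS} J. Lang and P. Skowron. Multi-attribute proportional representation. \emph{Artif. Intell.} 263, 2018.
\bibitem{LG23} C. Lawless and O. G\"unl\"uk. Fair minimum representation clustering. arXiv:2302.03151, 2023.
\bibitem{LG24} C. Lawless and O. G\"unl\"uk. Fair clustering with minimum representation constraints. arXiv:2409.02963, 2024.
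\bibitem{Ling} Z. Ling. On Samuels' conjecture. arXiv:2608.18392, 2026.
\bibitem{NWF} G. Nemhauser, L. Wolsey and M. Fisher. An analysis of approximations for maximizing submodular set functions I. \emph{Math. Program.} 14, 1978.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:easy}}\label{app:easy}
\begin{proof}
(a) Repeat the feature if $d=1$. Form the bipartite multigraph whose vertices are the groups and in which each point is an edge joining its two groups. Sending $rK/n\le1$ units along every edge gives a flow of value $rK$ that passes $rp_gK$ units through vertex $g$. By integrality of network flows, we can select $rK$ edges so that every $g$ has degree at least $\lfloor rp_gK\rfloor$.

We color the selected edges as in \cite{dW}. Split each vertex into pieces of degree $K$ and at most one piece of smaller degree. By K\"onig's theorem the resulting graph has a proper edge coloring with $K$ colors. If two color classes differ in size by at least two, their union has a path component with one more edge from the larger class, and we exchange the colors on this path. Each exchange lowers the sum of the squared class sizes, so after polynomially many steps every class has $r$ edges.

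The color classes are our panels. A group of degree $\delta$ meets $\min\{K,\delta\}\ge\beta_g$ of them. Adding the unused points to the last panel costs each group at most one seat.

(b) Here $r=1$. The Beck--Fiala theorem \cite{BF} states that if each point lies in at most $m$ sets of a family, then any vector in $[0,1]^n$ can be rounded in polynomial time to a $0/1$ vector while changing the sum over each set by less than $m$. Apply it to the constant vector $K/n$ and the family consisting of all groups and $\mathcal X$, with $m=d+1$. We obtain a set $Q$ with $|Q|\le K+d$ and $|Q\cap X_g|\ge\beta_g-d$ for all $g$. Add points to $Q$, or remove at most $d+1$, so that $|Q|=K-1$. Use the points of $Q$ as singleton clusters and $\mathcal X\setminus Q$ as the last cluster.
\end{proof}

\section{Proof of Theorem \ref{thm:three}}\label{app:three}
\begin{proof}
Let $K$ be even. Take types $x,u_1,u_2,u_3$ of share $1/(2r)$ each, and types $v_1,\dots,v_{r-2}$ of share $1/r$ each. In feature $i\in\{1,2,3\}$, the types $x$ and $u_i$ form one group and every other type is a group by itself. The groups $\{x,u_i\}$ and $\{v_j\}$ have target $K$, and the groups $\{u_i\}$ have target $K/2$.

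Give weight $1$ to each of the six groups $\{x,u_i\},\{u_i\}$ and weight $2$ to each $\{v_j\}$. The weighted sum of the targets is $4.5K+2(r-2)K=(2r+\frac12)K$.

We claim that a cluster seats weight at most $2r$. If it seats at most $r-3$ of the groups $\{v_j\}$, the weight is at most $6+2(r-3)=2r$. If it seats all $r-2$, then the other types make up at most $1-(r-2)\alpha<3\alpha$ of it, so it cannot seat three disjoint groups among the six. Any five of the six include either all three $\{u_i\}$ or, after renumbering, $\{u_1\},\{u_2\},\{x,u_3\}$. The weight is therefore at most $4+2(r-2)=2r$.

Hence every clustering leaves a group with $\beta_g\ge K/2$ and $\Lambda_g\le\frac{4r}{4r+1}\beta_g$.
\end{proof}

\section{Proof of Theorem \ref{thm:panel}}\label{app:panel}
\begin{proof}
Any $m$ given positions of the random sequence all miss $X_g$ with probability
\[
q_g(m)=\prod_{i=0}^{m-1}\Bigl(1-\frac{|X_g|}{n-i}\Bigr)_+ .
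\]
The factors are nonincreasing in $i$. Thus $q_g(r)\le(1-p_g)^r$, which gives $\E N_g\ge(1-(1-p_g)^r)K$. For $K\ge2$ we also have $q_g(2r)\le q_g(r)^2$, so the events that different panels meet $X_g$ have nonpositive covariance. It follows that $\Var N_g\le\E N_g\le rp_gK$, and so $\E\Phi\le rdK$.

The conditional expectations of $\Phi$ involve only the probabilities that one or two panels miss a group. These are zero or products of the same form, so they can be computed in polynomial time. The algorithm ends with $\Phi\le rdK$, and hence $N_g\ge\E N_g-\sqrt{rdK}$ for all $g$. The last step costs at most one seat. Finally, $1-(1-p)^r\ge\kappa_r\min\{1,rp\}$, because the left side is concave and increasing, with equality at $p=0$ and $p=1/r$.
\end{proof}

\section{Proof of Lemma \ref{lem:tail}}\label{app:tail}
\begin{proof}
We follow the induction of \cite{Ling}, keeping track of the largest possible loss in one step. Write $P=\Pr[T<t]$, and note that $\theta R=\E T-\E[T\mid T<t]\ge0$. We induct on the total number of values that the $Y_i$ take with positive probability. If all $Y_i$ are constant, then $P=1$ and we are done.

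To \emph{cap} $Y_i$ at one of its values $s$ is to replace it by $\min\{Y_i,s\}$. Primes denote quantities after the cap, and its \emph{loss} is $\rho=1-P/P'\in[0,1)$. A cap is \emph{good} if $s$ is not the largest value of $Y_i$ and $R'\ge R$.

\emph{Step 1: every cap satisfies}
\begin{equation}\label{eq:cap}
\rho\le\Pr[Y_i>s],\qquad R'-(1-\rho)R\le\E T-\E T'.
\end{equation}
Let $Q=\Pr[T-Y_i+s<t]$, so that $Q\le P'$. The sums $T$ and $T'$ differ only when $Y_i>s$, and then $T'=T-Y_i+s$. By independence,
\[
P'-P\le Q\Pr[Y_i>s],\qquad P'R'-PR=\E\bigl[(t-T')_+-(t-T)_+\bigr]\le Q\,\E(Y_i-s)_+ .
\]
Dividing by $P'$ gives \eqref{eq:cap}.

\emph{Step 2: a good cap exists.} Let $\psi(y)=(t-R-y)\mathbf 1[y<t]$. Then $\E\psi(T)=0$ and
\[
\sum_i\Cov(Y_i,\psi(T))=\E[T\psi(T)]=-P\Var(T\mid T<t)\le0 .
\]
So some nonconstant $Y_i$ has $\Cov(Y_i,\phi(Y_i))\le0$, where $\phi(y)=\E\psi(T-Y_i+y)$. Let its values be $s_1<\dots<s_\ell$. For $1\le j<\ell$ put
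\[
b_j=\bigl(\phi(s_{j+1})-\phi(s_j)\bigr)\Pr[Y_i>s_j],\qquad m_j=\E[Y_i\mid Y_i>s_j]-\E Y_i .
\]
With $m_0=0$ we have $m_0<m_1<\dots<m_{\ell-1}$. Expanding $\phi(Y_i)$ in the indicators $\mathbf 1[Y_i>s_j]$ gives
\[
0\ge\Cov(Y_i,\phi(Y_i))=\sum_jb_jm_j=\sum_{k=1}^{\ell-1}(m_k-m_{k-1})\sum_{j\ge k}b_j .
\]
Hence $\sum_{j\ge k}b_j\le0$ for some $k$. For the cap at $s_k$ this sum equals $\E\psi(T)-\E\psi(T')=P'(R-R')$, so that cap is good.

\emph{Step 3: the good cap of $Y_i$ with the largest $s$ has $\rho\le\bar p$.} By \eqref{eq:cap} we may assume $\Pr[Y_i>s]>p$. Let $s^\circ$ be the largest value of $Y_i$ that is at most $\gamma R$, which exists since $p<1$. Then $\Pr[Y_i>s^\circ]\le p$, so $s<s^\circ$. Cap first at $s^\circ$ and then at $s$, with losses $\rho_1$ and $\rho_2$. By \eqref{eq:cap}, $\rho_1\le p$. The first cap either changes nothing or, by the choice of $s$, lowers $R$, so it leads to a value $R^\circ\le R$. The second cap lowers the mean by at most $\gamma R$. Applying \eqref{eq:cap} to it and using $R^\circ\le R\le R'$ gives
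\[
\rho_2R\le R'-(1-\rho_2)R^\circ\le\gamma R .
\]
Thus $\rho\le\rho_1+\rho_2\le\bar p$.

\emph{Step 4: induction.} Apply the cap from Step 3. As $R'\ge R$, the hypothesis of the lemma still holds. By \eqref{eq:cap},
\[
\theta R-\theta'R'=\E T-\E T'-(R'-R)\ge\rho R .
\]
Since $\theta'\ge0$ and $R'\ge R$, this gives $\theta\ge\theta'+\rho$. Concavity of the logarithm gives $1-\rho\ge(1-\bar p)^{\rho/\bar p}$. Therefore
\[
P=(1-\rho)P'\ge(1-\bar p)^{(\rho+\theta')/\bar p}\ge(1-\bar p)^{\theta/\bar p}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:opt}}\label{app:opt}
\begin{proof}
Assume $\eps<\min\{p,1-p\}$. Take $N$ types with $rK$ points each, and one feature for every partition of the types into two nonempty parts. Let $A$ contain each type independently with probability $p$. Choose $N$ so large that the event $|p_A-p|\le\eps$ has probability at least $1/(1+\eps)$. On this event $A$ is a group.

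Fix a cluster in which type $i$ has proportion $w_i$. The proportion of $A$ in it is $T=\sum_iw_i\mathbf 1[i\in A]$, with $\E T=p\le\alpha$. Apply Lemma \ref{lem:tail} with $t=\alpha$ and $\gamma=0$. As $R\le\alpha$, we have $\theta\le p/\alpha$, and so $\Pr[T<\alpha]\ge(1-p)^{1/\alpha}$. Summing over the clusters gives $\E\Lambda_A\le(1-(1-p)^{1/\alpha})K$. Conditioning on $|p_A-p|\le\eps$ raises this expectation by a factor of at most $1+\eps$.
\end{proof}

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}

The reduction can list only polynomially many groups, so we first extend Lemma \ref{lem:tail} to limited independence. We will use that a uniform choice among $r$ numbers with range $h$ (largest minus smallest) has variance at least $h^2/(2r)$.

\begin{lemma}\label{lem:limited}
For every $r\ge2$ and $\eps>0$ there are $\eta>0$ and $D\ge2$ with the following property. Let $y_{bj}\ge0$ for $b$ in a finite set and $j\in[r]$, and let the $z_b$ be $D$-wise independent and uniform on $[r]$. Let $\tilde T=\sum_by_{bz_b}$ have variance $\sigma^2$, let $t\ge\E\tilde T$, and suppose that $s:=\sigma+t-\E\tilde T>0$. If for each $b$ at most one $y_{bj}$ exceeds $\eta s$, then
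\[
\Pr[\tilde T\ge t]\le\kappa_r+\eps .
\]
\end{lemma}

\begin{proof}
If $\sigma=0$, then $\tilde T<t$ always. Otherwise let $T$ be the same sum with fully independent $z_b$. Put $Z=(T-\E T)/\sigma$ and $\tilde Z=(\tilde T-\E T)/\sigma$. These have the same first $D$ moments. The squared ranges of the summands add up to at most $2r\sigma^2$, so Hoeffding's lemma gives
\begin{equation}\label{eq:subg}
\E e^{\xi Z}\le e^{r\xi^2/4}\qquad\forall\xi\in\mathbb R .
\end{equation}
In particular $\E Z^4$ is bounded in terms of $r$, and H\"older's inequality gives $\E|Z|\ge(\E Z^4)^{-1/2}$. Hence there is $a=a(r)>0$ with
\[
\E(t-T)_+\ge\max\{t-\E T,\ \sigma\E|Z|/2\}\ge2as .
\]
Let $\eta<a/2$ and $t'=t-\eta s$. At the threshold $t'$, the quantities in Lemma \ref{lem:tail} satisfy $R\ge\E(t'-T)_+\ge as>0$ and $\theta\le1+\eta/a$. The lemma applies with $p=1/r$ and $\gamma=\eta/a$. For $\eta$ small enough in terms of $r$ and $\eps$, it yields
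\[
\Pr[T<t-\eta\sigma]\ge\Pr[T<t']\ge(1-1/r)^r-\eps/2 .
\]

It remains to choose $D$ so that $\Pr[\tilde Z<u]\ge\Pr[Z<u-\eta]-\eps/2$ for all $u$. If no $D$ worked, there would be pairs $(Z_D,\tilde Z_D)$ with $D$ matching moments, with $Z_D$ satisfying \eqref{eq:subg}, and with L\'evy distance bounded away from zero. Along a subsequence, $Z_D$ converges in distribution and in every moment. The limit satisfies \eqref{eq:subg}, so it is determined by its moments. By the method of moments $\tilde Z_D$ has the same limit, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
It suffices to prove the theorem for small $\eps$, with $\kappa_r+O(r\eps)$ in the No case. Take $\eta$ and $D$ from Lemma \ref{lem:limited}.

\paragraph{Source problem.} We use the following theorem of \cite{BGLR}, in the form stated in \cite{ABSS}. For every constant $\Gamma>1$, given a set $U$, a family $\mathcal S$ of subsets of $U$ and an integer $k$, it is NP-hard to distinguish whether some $k$ sets partition $U$ or every cover of $U$ has at least $\Gamma k$ sets. We take $\Gamma=2/\eps^2$.

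We may assume that the sets are nonempty and cover $U$, and that $1\le k\le|U|$. By duplicating elements we make $|U|$ a power of two. By then adding copies of singleton sets we make every element lie in the same number of sets. Both steps preserve exact covers and the minimum size of a cover.

\paragraph{Construction.} Let $H$ be the power of two in $[k/\eps,2k/\eps)$. Put
\[
\nu=\bigl\lceil\max\{r|\mathcal S|,\ |U|,\ H,\ 3r,\ 1/\eta,\ 8/\eps\}\bigr\rceil,
\]
and let $M$ be a prime between $\nu^{100}$ and $2\nu^{100}$. Fix an injection $\iota:\mathcal S\times[r]\to\mathbb Z_M$. The \emph{active points} are the tuples
\[
(\lambda,S,j,a)\in[H]\times\mathcal S\times[r]\times\mathbb Z_M .
\]
We call $\lambda$ the \emph{layer} of the point and write $N$ for the number of active points. A random \emph{test group} is formed in four steps that use independent randomness.
\begin{enumerate}
\item \emph{Bundles.} Draw $\zeta\in\mathbb Z_M$ uniformly, and put $(\lambda,S,j,a)$ in the bundle $(\lambda,\,a+\zeta\iota(S,j))$. Each bundle has exactly one point for each pair $(S,j)$. Two distinct points share a bundle with probability at most $1/M$.
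\item \emph{Colors.} Each bundle draws a uniform pair $(u,v)\in U^2$, pairwise independently. Its point $(S,j)$ gets color $j$, except that $(S,1)$ gets color $2$ if $u\in S$, and $(S,2)$ gets color $1$ if $v\in S$. As $u$ and $v$ lie in equally many sets, each color class of the bundle has $|\mathcal S|$ points.
\item \emph{Deletion.} Each $S$ draws a uniform layer $\pi(S)$, pairwise independently. The $N/H$ points with $\lambda=\pi(S)$ are marked as deleted.
\item \emph{Selection.} Each bundle draws a uniform color, $D$-wise independently. The test group consists of the undeleted points that have the color drawn by their bundle.
\end{enumerate}
Each step has a uniform sample space of polynomial size, obtained by evaluating random polynomials of bounded degree over a finite field. In step 4 we use one field for each prime factor of $r$.

For every outcome we create one binary feature, consisting of the test group and its complement. We add \emph{idle points}, which lie in no test group, so that $n=\lceil N(H+1)/(H-k)\rceil$. We set $K=H+1$. Every test group $g$ has between $N/r-N/H$ and $N/r$ points. Hence
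\begin{equation}\label{eq:targets}
rp_g\le\frac{H-k}{H+1},\qquad \beta_g\ge(1-O(r\eps))K .
\end{equation}

\paragraph{Yes case.} Fix $k$ sets that partition $U$. Let $C_\lambda$ consist of the points of layer $\lambda$ whose set is one of these, and put all other points in a last cluster. Exactly one of the $k$ sets contains $u$ and exactly one contains $v$. So each color class of each bundle in layer $\lambda$ contains exactly $k$ points of $C_\lambda$.

Before deletion, a test group therefore holds exactly $1/r$ of each $C_\lambda$, and exactly $1/r$ of the active points of the last cluster. Deletion affects at most $k$ of the clusters $C_\lambda$, so $\Lambda_g\ge H-k\ge\beta_g$ by \eqref{eq:targets}. The complement of a test group holds at least $1-1/r\ge\alpha$ of every cluster. All targets are met.

\paragraph{No case.} We show that for every probability vector $w$ on the active points, a random test group $g$ satisfies
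\begin{equation}\label{eq:sound}
\Pr[w(X_g)\ge1/r]\le\kappa_r+3\eps .
\end{equation}
Idle points only lower the proportion of a test group in a cluster. So \eqref{eq:sound} gives $\E\Lambda_g\le(\kappa_r+3\eps)K$ for every clustering, which together with \eqref{eq:targets} proves the No case.

Let $I$ consist of $J=\lceil M^{0.1}\rceil$ points of largest weight, and put
\[
x=\max\Bigl\{M^{-0.6},\ \min_{i\in I}w_i\Bigr\}\le M^{-0.1}.
\]
Let $\mathcal E$ be the event that no point of $I$ shares its bundle with another point that is in $I$ or has weight at least $M^{-0.7}$. It fails with probability at most $J(J+M^{0.7})/M\le\eps$. On $\mathcal E$, at most one color class of each bundle has weight above $\nu x$.

Once steps 1--3 are fixed, $w(X_g)$ is a sum of the form in Lemma \ref{lem:limited}, with one term per bundle. We use $t=1/r$. It suffices to show that, on $\mathcal E$ and outside a further event of probability at most $\eps$, the quantity $s$ in that lemma satisfies
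\begin{equation}\label{eq:scale}
s\ge\nu^2x .
\end{equation}
Indeed, then $\nu x\le\eta s$, and the lemma gives \eqref{eq:sound}. Call a pair $(\lambda,S)$ \emph{large} if its points have total weight at least $\nu^{-5}$.

\emph{Case 1: at least $\Gamma k$ pairs are large.} The number of deleted large pairs has mean at least $\Gamma k/H\ge1/\eps$. Its variance is at most its mean, since any two of the deletion events are independent or disjoint. By Chebyshev's inequality, some large pair is deleted with probability at least $1-\eps$. Then the mean of $w(X_g)$ over step 4 is at most $(1-\nu^{-5})/r$, so $s\ge\nu^{-6}$. As $x\le\nu^{-10}$, this gives \eqref{eq:scale}.

\emph{Case 2: fewer than $\Gamma k$ pairs are large.} We skip the deletion step, which can only increase $w(X_g)$. Let $h_b$ be the range of the weights of the color classes of bundle $b$. Since $s^2=\sigma^2\ge\sum_bh_b^2/(2r)$, it is enough to prove
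\begin{equation}\label{eq:ranges}
\sum_bh_b^2\ge\nu^6x^2 .
\end{equation}

On $\mathcal E$, a point of $I$ of weight $y\ge M^{-0.6}$ gives its bundle a range of at least $y-\nu M^{-0.7}\ge y/2$. If all points of $I$ have weight at least $M^{-0.6}$, then $\sum_bh_b^2\ge Jx^2/4$ and \eqref{eq:ranges} holds. So assume $x=M^{-0.6}$. If some point has weight at least $M^{-0.5}$, then $\sum_bh_b^2\ge1/(4M)=M^{0.2}x^2/4$ and \eqref{eq:ranges} holds again. We may therefore assume that all weights are below $M^{-0.5}$.

The sets that occur in large pairs are too few to cover $U$, so they miss some element $u_0$. The points whose set contains $u_0$ have total weight at most $H|\mathcal S|\nu^{-5}\le\nu^{-3}$.

Fix $\zeta$ and a bundle $b$. Let $m_b$ be its weight, and let $\ell_b$ be the weight of its points whose set contains $u_0$. Let $\bar h_b$ be the largest value of $h_b$ over all $(u,v)$. Within the bundle, let $W$ be the weight of all points $(S,1)$, and let $W_j(u)$ be the weight of the points $(S,j)$ with $u\in S$. Color class $1$ has weight
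\[
F(u,v)=W-W_1(u)+W_2(v),
\]
and $|F(u,v)-m_b/r|\le\bar h_b$ for all $u,v$. Comparing $F(u,u_0)$ with $F(u_0,u_0)$ gives $W_1(u)\le\ell_b+2\bar h_b$ for every $u$. As all sets are nonempty, $W\le|U|(\ell_b+2\bar h_b)$. Therefore
\[
m_b\le r\bigl(F(u_0,u_0)+\bar h_b\bigr)\le r(W+\ell_b+\bar h_b)\le3r|U|(\ell_b+\bar h_b)\le\nu^2(\ell_b+\bar h_b).
\]
Summing over the bundles gives $\sum_b\bar h_b\ge\nu^{-2}-\nu^{-3}\ge\nu^{-2}/2$.

Over step 2, the mean $\mu$ of $\sum_bh_b$ is thus at least $|U|^{-2}\sum_b\bar h_b\ge\nu^{-4}/2$. The $h_b$ are pairwise independent and lie in $[0,\nu M^{-0.5}]$, so their sum has variance at most $\nu M^{-0.5}\mu$. By Chebyshev's inequality, $\sum_bh_b\ge\nu^{-4}/4$ except with probability at most $8\nu^5M^{-0.5}\le\eps$. There are $HM\le\nu M$ bundles, so the Cauchy--Schwarz inequality then gives
\[
\sum_bh_b^2\ge\frac1{16\nu^9M}=\frac{M^{0.2}}{16\nu^9}\,x^2\ge\nu^6x^2 .
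\]
This proves \eqref{eq:ranges}, and with it \eqref{eq:sound}.

\paragraph{Making $K$ large.} Replace each point by $d^2$ points of the same type, and multiply $K$ by $d^2$. The shares do not change, so \eqref{eq:targets} still holds. In the Yes case we repeat each cluster $d^2$ times. In the No case the active points of a cluster still induce a probability vector on the original active points, so \eqref{eq:sound} applies.
\end{proof}

\end{document}
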